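# The Odds of Generalized Klondike Solitaire: PSPACE-Completeness and Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

Klondike Solitaire is played with face-down cards, yet its known complexity results concern a variant in which the player is told where every card lies. We study the game with the cards hidden. We generalize it to four suits of $n$ ranks and $m$ tableau stacks, with a deck of known order that is turned three cards at a time in unlimited passes. We prove that deciding whether optimal play wins with a given probability is PSPACE-complete. With $N$ face-down cards and any fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to tell a certain win from odds of at most $2^{-N^{1-\varepsilon}}$, even when every determinization can be won. Relative approximation of the odds is PSPACE-hard for opening deals as well. With the usual seven stacks, deciding whether an opening has positive odds is NP-complete. We also find the leading term of the logarithm of the odds of a random deal. If the tableau receives a fixed fraction $\theta$ of the cards, the odds are $\exp(-2\theta n\ln n+O(n))$, with or without clairvoyance. These results are asymptotic and give no new number for the 52-card game.

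## Introduction

Few games are played as often as Klondike Solitaire, and nobody knows how often it can be won. Yan et al. (2005) count this among the embarrassments of applied mathematics. Bjarnason, Fern, and Tadepalli (2009) proposed the game as a domain for probabilistic planning and obtained a policy that wins more than 35% of deals. A player who knows the face-down cards can win about 82% (Blake and Gent 2026). The optimal odds lie somewhere in between.

The gap raises three questions. How hard is it to compute the odds, or to play well, when the cards are hidden? How much can a solver for the clairvoyant game help? Can anything be proved about the odds of a shuffled pack? We address all three for packs with many ranks. Our main result is that Klondike can simulate every polynomial-length game against nature. Its odds are therefore PSPACE-hard to approximate, and a perfect clairvoyant solver does not make good play tractable unless the polynomial hierarchy collapses.

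## Klondike Solitaire

We use the rules of Bjarnason, Fern, and Tadepalli (2009), with four suits of ranks $1$ (ace) to $n$ (king). The two cards of one rank and color are *twins*. A card *fits* on the two cards of the opposite color and next higher rank, which are its *parents*. There are $m$ tableau stacks. Stack $i$ holds $d_i$ face-down cards beneath a run of face-up cards, each fitting on the one below it. We write $N=\sum_i d_i$. The top card of a stack is *exposed*, and a face-down card is turned up when it becomes exposed.

The deck is a sequence $c_1,\dots,c_L$, written from left to right, with a pointer $p$ marking the top of the waste. A *turn* replaces $p<L$ by $\min(p+3,L)$. It replaces $p=L$ by $0$, which begins a new *pass*. Only $c_p$ can be played from the deck. Playing it deletes it and lowers $p$ by one.

The card $c_p$, the top card of a foundation, or a face-up tableau card together with the cards on it may be moved onto an exposed parent. If it is a king, it may be moved to an empty stack. The card $c_p$ or an exposed card may go to the foundation of its suit if it is next in rank. The player wins when all cards are on the foundations. An *opening* has $d_i=i-1$, one face-up card per stack, empty foundations and $p=0$. The familiar game has $n=13$ and $m=7$.

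A *position* $s$ specifies everything, including the order of the deck, except the arrangement of the face-down cards. That arrangement is uniform over its $N!$ possibilities. Let $V(s)$ be the winning probability of an optimal policy. Disclosing the arrangement gives a *determinization*, which is an instance of *Thoughtful Solitaire*. Let $H(s)\ge V(s)$ be the fraction of determinizations that can be won.

Longpré and McKenzie (2009) proved Thoughtful Solitaire NP-complete, and Hoogeboom et al. (2014) gave a second proof. These reductions write a formula into known buried cards, spread over many stacks. That approach is unavailable in the hidden game, because a reduction cannot choose where any buried card lies. The closest precedent with hidden information is the PSPACE-hardness of solitaire Mah-Jongg (Condon et al. 1997), whose use of interactive proofs we follow. To our knowledge, neither the complexity of hidden Klondike nor the asymptotics of its odds has been determined.

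We make three contributions. First, we show that the deck can act as a memory and that a shuffled tableau can supply coin tosses to it. Second, we derive the hardness of the odds and limits on efficient planners. Third, we prove an upper bound on the odds of every position and match it to leading order for random deals.

The next section gives upper bounds on complexity. We then describe and analyze the construction, and draw its consequences. The bounds for random deals come last and can be read independently.

## Planning in Klondike

Call a deck card *aligned* if its index is a multiple of three. The following observation underlies the deck macro actions of Bjarnason, Tadepalli, and Fern (2007).

**Lemma 1.** *Turns alone can bring the pointer to any aligned card and to the last card. Conversely, in a play that starts with $p=0$, the pointer arrives at a card only if that card was aligned when the current pass began, or is the last card, or its right neighbor has just been played.*

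*Proof.* For the first claim, begin a new pass. For the second, the cards to the right of the pointer are untouched since the pass began, and each turn deals three of them or all that remain. □

Moves from the foundations and partial stack moves are reversible, so a bound on the length of a win needs an argument.

**Lemma 2.** *$V(s)$ is computable in polynomial space. Thoughtful Solitaire, and the question whether $V(s)>0$, are in NP.*

*Proof.* If $N=0$, computing $V(s)$ is a reachability question. Otherwise we maximize over the positions reachable without turning up a card, and over the moves from them that do turn one up. The quantity maximized is the average of $V$ over the $N$ possible results, and an empty maximum is zero. Reachability takes polynomial space (Savitch 1970), the recursion has depth $N$, and $N!\,V(s)$ is an integer. This proves the first claim.

Now fix an arrangement. Call the bottom face-up card of a stack its *root*. Call two states *similar* if they have the same deck, pointer and foundations and, up to the order of the stacks, the same face-down cards and root in each stack.

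The number of exposed cards in a pair of twins is the number face up in the tableau minus the number of face-up non-root tableau cards that fit on them. It is thus the same in similar states. A move onto the tableau needs only some parent to be exposed, or some stack to be empty. A move to a foundation needs a particular card. If that card is covered and its twin is exposed, one partial stack move uncovers it. So any move from one state is matched, up to similarity, by at most two moves from a similar state.

The quantity $L+2N+(\text{number of roots other than kings})$ is at most $8n$ and never increases. While it stays constant, the similarity class is determined by the pointer and the four foundation heights. A win that repeats no class therefore visits $O(n^6)$ classes and can be realized in $O(n^6)$ moves. Finally, $V(s)>0$ exactly when some arrangement can be won. □

## Programming the Deck

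We reduce from a form of the games against nature of Papadimitriou (1985). A *formula game* $G$ has Boolean variables $x_1,\dots,x_v$, with $v\ge1$, which are set in order. Of these, $T$ are *coins*, set by fair tosses that the player sees. The others are *decisions*, set by the player. There are constraints $C_1,\dots,C_q$, each a set of at most three indices. The player wins if $\sum_{i\in C_k}x_i=1$ for every $k$. Let $\operatorname{val}(G)$ be the optimal winning probability.

The Klondike player will have to build one long run of clubs and red cards. Each club accepts either of two red twins, and we call such a pair a *step*. Removing a twin from the deck shifts every card to its right, so the deck remembers the choice modulo three.

The *count* of a deck card is the number of cards removed so far from its left. By inserting one to three unplayable *pads* in front of a card, we can give it any *target* modulo three. The card is then aligned exactly when its count is congruent to its target.

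### The Program

The face-down cards will be clubs $h_1,\dots,h_N$, in increasing rank. The two red cards that fit on $h_j$ are its *answers*. Steps and answers lie in one block of the deck, which has five parts:

$$\text{left margin}\mid\text{answers with odd }j\mid\text{work area}\mid\text{answers with even }j\mid\text{right margin}.$$

Cards in the work area are ordered by rational coordinates. Put $\eta_i=i/(2v+1)$. For each variable $x_i$, list in increasing order the numbers $0$ and $q+1$ and all $k$ with $i\in C_k$. If $k<k'$ are consecutive in this list, the interval $(k+\eta_i,\,k'-\eta_i)$ is a *gap* of $x_i$. Algorithm 1 creates the steps, numbered $1,\dots,S$ in order of creation. Note that $S\le5v+4q$.

```
for i = 1 to v do
    if x_i is a decision then
        CHOICE:  heart in the left margin, diamond in the right margin
    else
        UNLOCK:  both cards in the left margin
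        RESTART: both cards in the left margin
        SPIN:    both cards in the left margin
        CHECK:   both cards in the right margin
    for each gap (a, b) of x_i do
        ECHO:    heart at coordinate a, diamond at coordinate b
for k = 1 to q do
    TEST:        both cards at coordinate k
```

Algorithm 1: The steps of the program.

In the right margin, later steps lie farther right. In the left margin, later steps lie farther left, except that each restart pair lies directly to the right of its unlock pair. Remaining ties are broken arbitrarily.

An *intended execution* removes one card from each step, in order, as follows.

- At a choice, it takes the heart to set $x_i=1$ or the diamond to set $x_i=0$.
- Between the unlock and the check of a coin, it turns up one card $h_j$ and removes one of its answers. This sets $x_i=1$ if $j$ is odd and $x_i=0$ otherwise.
- At an echo of $x_i$, it takes the heart if $x_i=0$ and the diamond if $x_i=1$.

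Setting $x_i$ shifts the whole work area by a constant plus $x_i$. The echoes cancel the dependence on $x_i$ inside its gaps.

**Lemma 3.** *There are constants $a(c)$ with the following property. When an intended execution reaches the step of a work-area card $c$, the count of $c$ is $a(c)+x_i$ if $c$ belongs to an echo of $x_i$. It is $a(c)+\sum_{i\in C_k}x_i$ if $c$ belongs to test $k$.*

*Proof.* The margin cards and the answer removed while $x_i$ is set add a constant plus $x_i$ to every count in the work area. An echo of $x_i$ adds $0$ to the left of its gap, $1-x_i$ inside it, and $1$ to its right. A completed variable therefore contributes a constant inside its gaps and a constant plus $x_i$ outside them. A test contributes constants to the other tests.

An echo card of $x_i$ is at distance $\eta_i$ from the integers, so it lies inside a gap of every earlier variable. It lies outside the other gaps of $x_i$. The point $k$ lies in a gap of $x_i$ exactly when $i\notin C_k$. □

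The constants are computed by running the program with all variables zero. We assign targets as follows.

- Restart cards have target $1$. All other left-margin cards, and all answers, have target $0$.
- A right-margin card of step $t$, created for $x_i$, has target $t-1$ plus the number of coins among $x_1,\dots,x_i$.
- An echo heart $c$ has target $a(c)$. An echo diamond or test card $c$ has target $a(c)+1$.

### The Position

Fix any $m\ge T+1$ and any depths $d_1,\dots,d_m$ with $d_2,\dots,d_{T+1}\ge1$. Define the even numbers

$$E=2S+2m+4N+6,\qquad K=18E,\qquad R=K+2S+2,$$

$$n=K+E=R+2m+4N+4,\qquad r_j=R+2m+4j.$$

For $0\le t\le S$, the *tick* $\kappa_t$ is the club of rank $R-2t$. Step $t$ consists of the red cards of rank $R-2t+1$. They fit on $\kappa_{t-1}$, and $\kappa_t$ fits on them. The last tick $\kappa_S$ is the *key*. As in the reduction of Hoogeboom et al. (2014), this one card releases a sorted supply with which the game is finished.

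The face-down club $h_j$ has rank $r_j$. Each stack has one face-up card, its *cover*. Stack 1 is covered by $\kappa_0$. Stacks $2,\dots,T+1$ belong to the coins, in order, and a coin whose unlock is step $t$ has cover $\kappa_t$. Every other stack $i$ has a *plain* cover, the club of rank $R+2i$. The foundations are empty, $p=0$, and the deck is given by Table 1.

| Block | Contents, from left to right |
|---|---|
| 1. Seals | The triple ($n$♡, $n$♢, $(n-1)$♣), then the triples ($(r_j+1)$♡, $(r_j+1)$♢, $(r_j+1)$♣) for $j=N,\dots,1$ |
| 2. Vault | Spades $n,n-1,\dots,K+1$, with a pad after every second one |
| 3. Supply | Two pads, the key, hearts $1,\dots,K$, diamonds $1,\dots,K$, clubs $1,\dots,K$, spades $1,\dots,6E$ |
| 4. Storage | Every non-spade not placed elsewhere, each behind one to three pads and with target $1$ |
| 5. Program | The step cards and answers, each behind one to three pads |
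| 6. Spare | The remaining pads |
| 7. Clock | The ticks other than the covers and the key, in decreasing order of $t$ |

Table 1: The deck, with its blocks in left-to-right order.

The pads are the $12E$ spades of ranks $6E+1,\dots,K$, placed so that their ranks increase from right to left. Blocks 4 and 5 hold at most $3E$ other cards. So blocks 2 to 5 use at most $E/2+2+9E$ pads, and block 6 is not empty.

Initially the key, the seal clubs and the vault pads are aligned. The aces, the spades above rank $K$ and the stored cards are not. The position is built in time polynomial in $v+q+m+N$, and $n=O(v+q+m+N)$.

## Analysis of the Construction

We first show that the player has almost no freedom before the key is played.

**Lemma 4.** *Up to and including the move that plays the key, every move other than a turn is of one of these kinds:*

*(a) A card of step $t$ goes from the deck onto $\kappa_{t-1}$. This happens at most once for each $t$, in the order $t=1,2,\dots$.*

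*(b) The tick $\kappa_t$ goes onto the card of step $t$. It comes from the deck or, if it is a cover, from its original stack with the cards on it.*

*(c) An answer of $h_j$ goes from the deck onto $h_j$. This happens at most once for each $j$.*

*Proof.* Suppose all moves so far are of these kinds and the key is still in the deck. Then the foundations are empty and no stack is empty. Only step cards, answers and clock ticks have left the deck, so the cards of blocks 1 to 4 have their original indices.

No card of those blocks, and no red card of block 5, is last in the deck or has lost its right neighbor. By Lemma 1, such a card can be played only if it was aligned when the pass began. This excludes the aces, the spades above rank $K$ and the stored cards.

The next move other than a turn must therefore put a card on an exposed card. Only stored cards fit on a plain cover. Only a stored club and an excluded spade fit on an answer. The card of step $t$ accepts $\kappa_t$ and an excluded spade. The tick $\kappa_{t-1}$ accepts the cards of step $t$, and $h_j$ accepts its answers. A card placed by (a), (b) or (c) lies on its only parent in the tableau. It cannot leave that parent, so the parent accepts nothing more.

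It remains to check the order in (a). If $\kappa_t$ is not a cover, it enters the tableau only after step $t$. If it is a cover and $t\ge1$, then step $t+1$ is a restart. Its cards have target $1$, and they have count $0$ until step $t$ is executed. □

**Lemma 5.** *Until the key is played, every play follows an intended execution, and it executes test $k$ only if $C_k$ is satisfied. Conversely, the player can follow any strategy for $G$, and can then play the key if all constraints are satisfied.*

*Proof.* By Lemma 4, a card is turned up only when the cover of a coin moves. This happens at most once per coin, after its unlock step.

We use induction on the steps. Let step $t$ be a check, an echo or a test. Then $\kappa_{t-1}$ is a clock tick, played after step $t-1$, and playing it leaves the pointer to the right of block 5. So the card of step $t$ is played in a pass that begins after all earlier steps. It must be aligned at the start of that pass.

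At a check, the answers of earlier coins have been removed, by induction. The count at the start of the pass equals the target if the current coin has been answered, and is one less otherwise. So the coin has been turned up and answered. At an echo, Lemma 3 shows that only the intended twin is aligned. At test $k$, the cards are aligned exactly when $\sum_{i\in C_k}x_i\equiv1\pmod3$. Since $|C_k|\le3$, this means that the sum is $1$.

For the converse, both cards of each margin step are aligned when an intended execution reaches that step. So are the intended echo cards and the cards of satisfied tests. Each clock tick is last in the deck when it is needed, and the key stays aligned.

After an unlock step, the player moves the cover at once and sees some $h_j$. Consider the count of its heart answer after the unlock, after the restart and after the spin. These are three consecutive integers, so the answer is aligned at one of these moments and can be played. Doing so changes no count in the left margin. □

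Call an arrangement *sorted* if the face-down cards of each stack increase in rank from top to bottom. This has probability

$$\sigma=\prod_{i=1}^m\frac1{d_i!}.$$

**Lemma 6.** *An unsorted arrangement cannot be won. One fixed strategy wins every sorted arrangement from the moment the key is played.*

*Proof.* Call a card *idle* if it is black of odd rank or red of even rank. Idle cards fit only on idle cards, and the tableau initially contains none. Hence none enters the tableau while the red kings are in the deck.

Fix $j$, and let $P$ be the prefix of the deck that ends with the seal of rank $r_j+1$. By Lemma 1, the first card removed from $P$ is aligned or is the last card of $P$. It is therefore a seal club. Such a club is idle and is not a king, and the red kings are still in $P$, so it must go to the foundation. Its rank exceeds $r_j$.

Thus the parents of $h_j$ stay in the deck until $h_j$ has reached the foundation. Each $h_j$ must therefore leave its stack directly for the foundation. These clubs arrive there in increasing order, which requires a sorted arrangement.

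Now suppose that the arrangement is sorted and the key has just been played. Each stack decreases in rank from bottom to top and contains no spade. The supply cards slide one after another into the aligned place of the key. Play its hearts, diamonds and clubs to the foundations. Then, for $r=K+1,\dots,n$, play the non-spades of rank $r$ as follows.

- A tableau card is exposed, because all lower tableau cards are gone.
- A deck card to the right of the supply becomes aligned after at most two supply spades are played. There are at most $3E$ such cards, so the $6E$ spades suffice.
- A seal club is aligned. Play it and then the two red cards that come to the pointer. For the leftmost seal, play the red cards of rank $n-1$ beforehand.

Seals leave in whole triples, so they do not disturb the alignment of any other card.

Next play the rest of the supply. The deck now consists of the vault followed by pads. Play those pads as last cards. Play the vault pads from right to left, each being aligned. Finally play spades $K+1,\dots,n$ as last cards. □

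These lemmas give the simulation theorem.

**Theorem 1.** *Let $s$ be built from a formula game $G$ with $T$ coins, and let $1\le d_i\le d$ for $2\le i\le T+1$. Suppose that $N>Td$ and that $\beta=Td^2/(N-Td)$ is at most $1$. Then*

$$\sigma(1-\beta)^T\operatorname{val}(G)\le V(s)\le\sigma(1+\beta)^T\operatorname{val}(G).$$

*If $\operatorname{val}(G)=1$, then $V(s)=\sigma$. If every setting of the coins extends to an assignment satisfying all constraints, then $H(s)=\sigma$.*

*Proof.* A win requires the key to be played. By Lemmas 4 to 6, it therefore requires a sorted arrangement and a satisfying execution, and these two conditions allow a win. This proves the last two claims.

For the inequalities, condition on a sorted arrangement. Consider one coin, and condition also on the contents of all earlier coin stacks. These contents determine everything that the player has observed before this coin. Its stack holds a uniform subset, of some size $b\le d$, of the $M\ge N-Td$ remaining clubs. The card turned up is the lowest of the subset. It is the $a$-th lowest remaining club with probability

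$$\binom{M-a}{b-1}\Big/\binom Mb,$$

which is nonincreasing in $a$ and at most $d/M$.

The remaining indices $j$ form at most $(T-1)d+1\le Td$ intervals. Within an interval the parities alternate, so it contributes at most $d/M$ in absolute value to $\Pr(\text{odd})-\Pr(\text{even})$. Each value of the coin thus has conditional probability between $(1-\beta)/2$ and $(1+\beta)/2$.

Fix a policy. Let $Z_i$ be the value of $G$ after the assignment to $x_1,\dots,x_i$ made in the play, with $Z_i=0$ if $x_i$ is never set. At a decision, $\mathbb EZ_i\le\mathbb EZ_{i-1}$. At a coin, $\mathbb EZ_i\le(1+\beta)\mathbb EZ_{i-1}$. A win has $Z_v=1$, which gives the upper bound. For the lower bound, follow an optimal strategy for $G$. Each coin sequence has conditional probability at least $((1-\beta)/2)^T$. □

With at most one face-down card per stack, $\sigma=1$. Taking $N\ge T+T^2/\delta$, for $0<\delta<1$, then puts $V(s)$ between $(1-\delta)\operatorname{val}(G)$ and $e^{\delta}\operatorname{val}(G)$. Klondike thus reproduces the value of any formula game to any inverse-polynomial relative accuracy.

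## The Complexity of the Odds

We use IP = PSPACE (Shamir 1992) in its public-coin form with perfect completeness (Fürer et al. 1989). Every language in PSPACE has a polynomial-time interactive verifier whose only randomness consists of fair coin tosses sent to the prover. On an input in the language, some prover is accepted for all tosses. On any other input, no prover is accepted with probability above $1/16$.

Write $\sigma_m=\prod_{i=1}^{m-1}1/i!$ for the probability that an opening is sorted.

**Theorem 2.** *Given a position $s$ and a rational $\alpha$, deciding whether $V(s)\ge\alpha$ is PSPACE-complete. Moreover:*

*(a) For each fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish $V(s)=1$ from $V(s)\le2^{-N^{1-\varepsilon}}$. This holds for positions that are reachable from an opening, have at most one face-down card per stack, and satisfy $H(s)=1$ and $n=O(N^2)$.*

*(b) For openings with $m$ stacks, it is PSPACE-hard to distinguish $V(s)=\sigma_m$ from $V(s)\le2^{-\sqrt m}\sigma_m$, even when $H(s)=\sigma_m$.*

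*Proof.* Membership is Lemma 2. Fix a language in PSPACE and an input, and suppose the verifier tosses $T_0\ge4$ coins. Consider the following game. The player first writes down a guess of all the tosses and then acts as the prover. The player wins if the verifier accepts or the guess is right.

The winning condition is computable in polynomial time, so it can be written in 3-CNF with auxiliary variables. Apply the standard reduction to one-in-three satisfiability (Schaefer 1978). A constraint $\{x,\bar x\}$ defines a negation, and a clause $a\vee b\vee c$ becomes

$$\{\bar a,y_1,y_2\},\qquad\{b,y_2,y_3\},\qquad\{\bar c,y_3,y_4\}.$$

Make all new variables decisions, set last. The result is a formula game $G_0$ of polynomial size. Its value is $1$ if the input is in the language, and at most $1/16+2^{-T_0}\le1/8$ otherwise. Because of the guess, every setting of its coins extends to a satisfying assignment.

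Let $G$ consist of $u$ disjoint copies of $G_0$, played in sequence. Then $T=uT_0$ and $\operatorname{val}(G)=\operatorname{val}(G_0)^u$. Suppose we choose a layout with $\beta\le1/T_0$. Theorem 1 gives $H(s)=\sigma$. It gives $V(s)=\sigma$ on inputs in the language, and otherwise

$$V(s)\le\sigma(e/8)^u\le\sigma2^{-u}.$$

For (b), take $u=8T_0^4$, $m=u^2$ and $d_i=i-1$, so that $d=T$. Then $N\ge u^4/4\ge T^3T_0+T^2$, which gives $\beta\le1/T_0$.

For (a), take $N=T(T_0+1)$, $m=N+1$, $d_1=0$ and all other $d_i=1$. Then $\sigma=1$ and $\beta=1/T_0$. Choose a polynomially bounded $u$ that is at least the size of $G_0$ and at least $(T_0(T_0+1))^{1/\varepsilon}$. Then $N^{1-\varepsilon}\le u$ and $n=O(N^2)$.

To make this position reachable, add $m^2$ new ranks below the aces and put their cards on the foundations. This changes neither $V$ nor $H$. Indeed, every old play remains legal, and erasing the new cards from a new play gives an old play.

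Now form an opening by putting $i-2$ new cards on top of each stack $i\ge3$ and appending the others to the deck. Let their ranks be nondecreasing from top to bottom in each stack, and from right to left in the deck. Playing them to the foundations in order of rank, and then beginning a new pass, gives the required position. □

The bound in (a) cannot be lowered much. Positive odds are at least $1/N!$, so by Lemma 2 hardness for a bound below $1/N!$ would imply NP = PSPACE. The winning strategies use neither partial stack moves nor moves from the foundations. The hardness results therefore also hold when those moves are forbidden.

Only the coins need extra stacks. Without coins, the standard tableau is enough.

**Theorem 3.** *For openings with seven stacks and $n$ ranks, deciding whether $V(s)>0$ is NP-complete, and so is Thoughtful Solitaire.*

*Proof.* Membership is Lemma 2. A formula game without coins is an instance of one-in-three satisfiability. Build its position with $m=7$ and $d_i=i-1$. By Lemmas 4 to 6, an arrangement can be won exactly when it is sorted and the instance is satisfiable. □

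## Limits of Clairvoyance and Sampling

Hindsight optimization (Yoon et al. 2008), applied to Klondike with an exact Thoughtful solver, evaluates a position by estimating $H(s)$. Bjarnason, Fern, and Tadepalli (2009) gave a position with four face-down cards in which this fails to separate a safe move from a risky one. The overestimate can be almost total, with no complexity assumption.

**Corollary 1.** *For every positive multiple $N$ of three, there is a position with $N$ face-down cards and $n=O(N)$ such that $H(s)=1$ and $V(s)\le(3/4)^{N/3}$.*

*Proof.* Take $T=N/3$ rounds, each consisting of a decision, a coin, and a constraint on the two. This game has value $2^{-T}$, and every coin sequence can be satisfied. Apply Theorem 1 with $N$ stacks of depth one, so that $\beta=1/2$. □

One might hope to repair this by making better use of the solver, by sampling, or by learning a policy offline. The next result covers all three.

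**Corollary 2.** *Fix $c>0$. Suppose a randomized planner, using polynomial time over the whole game, wins with probability at least $n^{-c}$ from every position with $V(s)=1$. Then $\mathrm{PSPACE}=\mathrm{BPP}$. If the planner may also call an oracle for Thoughtful Solitaire, then $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$. If each such position merely has its own polynomial-size policy circuit that wins with that probability in polynomially many moves, then $\mathrm{PSPACE}=\mathrm{MA}$.*

*Proof.* Take a position from Theorem 2(a) with $\varepsilon=1/2$. Simulate the planner on $\lceil2n^c\rceil$ independent arrangements, and accept if it wins once. If $V(s)=1$, this accepts with probability at least $1-e^{-2}$. Otherwise it accepts with probability at most $\lceil2n^c\rceil2^{-\sqrt N}$, which tends to zero because $n=O(N^2)$. The oracle is in NP by Lemma 2. For the last claim, Merlin supplies the circuit and Arthur runs the simulation. □

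Each conclusion collapses the polynomial hierarchy. The corollary applies to hindsight optimization, to UCT (Kocsis and Szepesvári 2006), and to their sparse and ensemble combinations whenever the total budget is polynomial.

## Bounding the Odds of a Deal

We now turn from designed positions to arbitrary and random ones. During a game, the cards turned up so far occupy the tops of $m$ stacks. They also lie in at most $m$ runs and four foundations. They thus form few intervals both by location and by rank, and few arrangements allow this.

Call an enumeration of $\{1,\dots,N\}$ *$w$-narrow* if each of its prefixes is a union of at most $w$ intervals. A permutation $\pi$ has *path-width* at most $w$ if some enumeration and its image under $\pi$ are both $w$-narrow (see Jelínek, Opler, and Pekárek 2020).

**Lemma 7.** *For $1\le w\le N$, at most $(64e^2w)^N$ permutations of $\{1,\dots,N\}$ have path-width at most $w$.*

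*Proof.* We first count narrow enumerations, using the encoding of Françon and Viennot (1979). Each new element starts an interval, extends one on the left, extends one on the right, or joins two. Record the case, together with the left-to-right position of the maximal interval that then contains the element. These records determine the relative order of all the elements, and hence the enumeration. So at most $(4w)^N$ enumerations are $w$-narrow.

Given $\pi$ of path-width at most $w$, cut a witnessing enumeration into blocks of length $w$, the last possibly shorter. Reorder each block arbitrarily. The new enumeration and its image are both $2w$-narrow. Since $b!\ge w^be^{-w}$ for every $b$, the number of reorderings is at least

$$w^Ne^{-w\lceil N/w\rceil}\ge w^Ne^{-2N}.$$

An enumeration and its image determine $\pi$, and there are at most $(8w)^{2N}$ pairs of $2w$-narrow enumerations. Dividing gives the bound. □

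**Theorem 4.** *There is an absolute constant $C$ such that every position with $m$ stacks and $N\ge1$ face-down cards satisfies*

$$V(s)\le H(s)\le(Cm/N)^N.$$

*Proof.* Put $w=2m+8$. We take $C=1280e^3$, so the claim is trivial if $w>N$. Assume $w\le N$.

Call a card *out* if it is face up in the tableau or on a foundation. A card that is out stays out. Divide the pairs of twins into four *lines*, by color and parity of rank, and order each line by rank. Let $f$ count the cards of each pair that are out.

A run or a foundation meets at most two lines, each in an interval of pairs. So $f$ is always a sum of at most $w$ indicator functions of intervals. Its upward steps, counted from zero at the start of each line, total at most $w$. Hence the sets $\{f\ge1\}$ and $\{f\ge2\}$ have at most $w$ maximal intervals between them.

Fix a winnable arrangement and a winning play. Label an initially face-down card $1$ if it comes out before its twin, and $2$ otherwise. A card with label $\ell$ is out exactly when $f\ge\ell$ at its pair. Order these $N$ cards by line, then by label, then by rank. At all times, the cards already turned up form at most $w$ intervals of this order.

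Order the $N$ face-down locations stack by stack, from top to bottom. The locations already turned up form at most $m$ intervals. The arrangement, read as a permutation between the two orders, therefore has path-width at most $w$.

There are at most $2^N$ labelings, and each fixes the order on the cards. By Lemma 7,

$$H(s)\le\frac{2^N(64e^2w)^N}{N!}\le\left(\frac{128e^3w}{N}\right)^N\le\left(\frac{Cm}{N}\right)^N.\qquad\square$$

The bound is tight up to the value of $C$. With equal depths and a satisfiable game without coins, Theorem 1 gives $V(s)=\sigma\ge(m/N)^N$. The bound also shows that every opening with many stacks has tiny odds. This is why Theorem 2(b) has to concern relative error.

Let $P(n,m)$ and $P_H(n,m)$ be the averages of $V$ and $H$ over openings dealt from a uniformly shuffled pack.

**Theorem 5.** *For $m\ge2$ and $m(m+1)/2\le4n$, both $\ln P(n,m)$ and $\ln P_H(n,m)$ equal*

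$$-\tfrac12m^2\ln m+O(n),$$

*with an absolute implied constant. In particular, if $m(m+1)/2=4\theta n+O(\sqrt n)$ for a fixed $\theta\in(0,1]$, both equal $-2\theta n\ln n+O(n)$.*

*Proof.* Note that $m^2\le8n$. The upper bound is Theorem 4 with $N=m(m-1)/2$.

For the lower bound, order the pack by rank, breaking ties by suit. Consider the policy that tries to play the cards to the foundations in this order. It wins if two events occur:

1. Every stack, including its face-up card, increases from top to bottom.
2. Every deck card is aligned or last when its time comes.

Given which cards go to each stack and to the deck, these events are independent. The first has probability $\prod_{i\le m}1/i!\ge m^{-m(m+1)/2}$. For the second, the place of the lowest of the $L$ remaining deck cards is uniform and independent of the relative order of the others. Of the $L$ places, $\lceil L/3\rceil$ are aligned or last. So the second event has probability at least $3^{-4n}$. □

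The standard game deals $\theta=7/13$ of the pack to the tableau. At this proportion the odds are $n^{-(14/13+o(1))n}$. Optimal play, and even clairvoyant play, gains only a factor $e^{O(n)}$ over a policy that never builds on the tableau.

## Summary of Results

A deck turned three cards at a time stores sums modulo three, and one run in the tableau can read and write them. This already makes the seven-stack game NP-complete. Face-down cards add nearly fair coins whose tosses are interleaved with decisions. With an unbounded number of stacks, deciding the odds becomes PSPACE-complete. It stays hard when the alternatives are a certain win and an almost certain loss, and when every determinization can be won.

The depth of the stacks limits the odds by a separate mechanism. No position has odds above $(Cm/N)^N$. When the tableau holds a fixed share of the pack, random openings meet this bound to leading order in the exponent.

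## Conclusion and Discussion

Bjarnason, Fern, and Tadepalli (2009) argued from experiment that Klondike is a demanding domain for probabilistic planning. Our results show that the generalized game is as hard as polynomial-horizon probabilistic planning in general, which is also PSPACE-complete (Littman 1997). They also show that the weakness of averaging over clairvoyance cannot be removed by any efficient use of a clairvoyant solver, unless the polynomial hierarchy collapses.

Several questions remain. The hardness results concern the worst case and are consistent with the success of sampling on typical deals. Theorem 4 is vacuous for seven stacks, so the odds of the 52-card game are still unknown. Our reduction depends on alignment and does not cover a deck turned one card at a time. Finally, the advantage of clairvoyance on random deals lies within the $O(n)$ term of Theorem 5. It would be interesting to know whether $P_H/P$ grows exponentially.

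## References

Bjarnason, R.; Fern, A.; and Tadepalli, P. 2009. Lower bounding Klondike Solitaire with Monte-Carlo planning. In *International Conference on Automated Planning and Scheduling (ICAPS-2009)*.

Bjarnason, R.; Tadepalli, P.; and Fern, A. 2007. Searching solitaire in real time. *ICGA Journal* 30(3):131–142.

Blake, C., and Gent, I. 2026. The winnability of Klondike Solitaire and many other patience games. *Journal of Artificial Intelligence Research* 85, Article 21.

Condon, A.; Feigenbaum, J.; Lund, C.; and Shor, P. 1997. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing* 26(2):369–400.

Françon, J., and Viennot, G. 1979. Permutations selon leurs pics, creux, doubles montées et double descentes, nombres d'Euler et nombres de Genocchi. *Discrete Mathematics* 28:21–35.

Fürer, M.; Goldreich, O.; Mansour, Y.; Sipser, M.; and Zachos, S. 1989. On completeness and soundness in interactive proof systems. *Advances in Computing Research* 5:429–442.

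Hoogeboom, H. J.; Kosters, W. A.; van Rijn, J. N.; and Vis, J. K. 2014. Acyclic constraint logic and games. *ICGA Journal* 37(1). arXiv:1604.05487.

Jelínek, V.; Opler, M.; and Pekárek, J. 2020. A complexity dichotomy for permutation pattern matching on grid classes. arXiv:2008.04593.

Kocsis, L., and Szepesvári, C. 2006. Bandit based Monte-Carlo planning. In *European Conference on Machine Learning*, 282–293.

Littman, M. L. 1997. Probabilistic propositional planning: Representations and complexity. In *AAAI-1997*, 748–754.

Longpré, L., and McKenzie, P. 2009. The complexity of Solitaire. *Theoretical Computer Science* 410:5252–5260.

Papadimitriou, C. H. 1985. Games against nature. *Journal of Computer and System Sciences* 31(2):288–301.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2):177–192.

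Schaefer, T. J. 1978. The complexity of satisfiability problems. In *STOC-1978*, 216–226.

Shamir, A. 1992. IP = PSPACE. *Journal of the ACM* 39(4):869–877.

Yan, X.; Diaconis, P.; Rusmevichientong, P.; and Van Roy, B. 2005. Solitaire: Man versus machine. In *NIPS 17*, 1553–1560.

Yoon, S.; Fern, A.; Givan, R.; and Kambhampati, S. 2008. Probabilistic planning via determinization in hindsight. In *AAAI-2008*, 1010–1016.
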